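# Born-Infeld Plus One Photon: Almost-Everywhere Global Convergence for Analytic Losses with Known Minimal Value

Claude

*Autonomous unpublished manuscript*

## Abstract

Energy-conserving descent (ECD) minimizes a non-convex loss by Hamiltonian motion, relying on chaos to carry the trajectory into the large phase space volume near the optimum. We prove that a version of this mechanism works without noise and without assuming chaos. An explicit autonomous Hamiltonian couples Born-Infeld dynamics weakly to one fast massless particle on a hyperbolic surface. Suppose that the loss is real-analytic with known minimal value, and that the energetically allowed region is bounded, connected and contains a global minimizer. Then an open set of initial conditions of full measure converges to global minimizers along paths of finite length. The dimension, the local minima and the singularities of the minimizing set are arbitrary. For merely smooth losses, the loss converges to its minimum in probability. The results are in continuous time and do not bound the time needed to find the final basin.

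## 1. Introduction and Summary

Gradient flow, with or without damped momentum, is trapped by every nondegenerate local minimum of a loss $F(\Theta)$, $\Theta\in\mathbb R^n$. De Luca & Silverstein (2022) proposed to remove the friction. Their prototype of energy-conserving descent is the Born-Infeld (BI) Hamiltonian

$$H_{BI}=\sqrt{V(V+\Pi^2)},\tag{1}$$

where $V\ge0$ is the shifted loss, or a function of it vanishing at the optimum. The speed is at most $\sqrt V$, while the phase space volume has density of order $V^{-n/2}$. If the motion mixes, it should therefore end up, and slow down, where $V$ is smallest.

Mixing is a hypothesis in that work, encouraged by random bounces and tested numerically. For (1) alone it can fail, even for a polynomial loss (§2.3). Nor would it imply convergence, since a mixing trajectory may leave the optimum infinitely often. This leaves a basic question: can deterministic, frictionless motion, using only local information about the loss, converge to a global minimizer of a general non-convex function?

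Earlier guarantees restrict the landscape, add noise, or use nonlocal information. Griewank (1981) introduced closely related search trajectories with a target level and proved convergence for a special class of functions. Sun et al. (2026) computed hitting times for ECD with random reversals in one dimension. Benaïm & Miclo (2024) proved almost sure convergence of a diffusion that knows $\min F$, for nondegenerate global minimizers. Wang & Zhu (2026) treat singular minimizers by simulated annealing. Deterministic flows with global guarantees can be built from the solution of a PDE over parameter space (Carlier & Galichon, 2010; Huang et al., 2025).

We answer the question affirmatively by adding two degrees of freedom: a massless particle, or "photon", on a closed hyperbolic surface. The optimizer slightly deforms the metric of the surface, and the photon pushes back. The combined system is Hamiltonian and time-independent. Its equations use only $F$ and $\nabla F$ at the current point.

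Our **contributions** are this system and the three guarantees in Table 1, of which Theorem 4.2 is the main one. To our knowledge it is the first almost-everywhere global convergence theorem for a local Hamiltonian flow on general analytic losses. The admissible coupling constants depend only on $n$, the size of the allowed region, and a $C^2$ bound on $F$. No knowledge of the local minima or of the degeneracy of the global ones is required.

**Table 1.** Guarantees for the Hamiltonian (2) at weak coupling. In each row $\min F=0$, and the motion takes place in a bounded component of $\{F<1\}$ containing a global minimizer.

| Loss | Choice of $V$ | Conclusion |
|---|---|---|
| Smooth | $F^2$ | $F\to0$ in probability (Theorem 3.3) |
| Real-analytic | $e^{2-2/F}$ | Almost every trajectory converges to a global minimizer (Theorem 4.2) |
| Smooth, with Morse–Bott global minima | $F^2$ | The same, with an accelerated exponential rate when the path is traversed at speed $\sqrt F$ (Theorem 4.3) |

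A fast chaotic system is a familiar model of a heat bath (Berry & Robbins, 1993; Jarzynski, 1995). The closest rigorous precedent for our construction is Shub & Wilkinson (2000), who made the product of an Anosov map and a standard map stably ergodic by a small perturbation. Here the phase space has infinite volume, and a single coupling must do two jobs for every loss. It must destroy all traps, at arbitrarily small values of $V$. It must also fade quickly enough near $V=0$ to let the trajectory converge.

## 2. Born-Infeld Dynamics Coupled to a Photon

### 2.1 The Hamiltonian

Write $V=\phi^2$, so that $\phi$ is the speed limit. We work throughout under the following assumption.

**Assumption 2.1.** The function $\phi\ge0$ is $C^\infty$. The set $K$ is a connected component of $\{\phi<1\}$ contained in $\{|\Theta|<R\}$. On $\{|\Theta|\le R+1\}$, the function $\phi$ and its first two derivatives are bounded by $L\ge1$.

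For a loss with $\min F=0$ we use $\phi=F$ or $\phi=e^{1-1/F}$, the latter extended by zero. Powers of the loss were already used by De Luca et al. (2023). In both cases $\{\phi<1\}=\{F<1\}$. The level $1$ is a choice of units for the energy. If $F$ is coercive, dividing it by a large constant puts any given starting point in the same component as a global minimizer.

Fix a closed, connected, oriented surface $\Sigma$ of curvature $-1$, and put $k=2n+1$. Fix a smooth map $a:\Sigma\to\mathbb R^k$ whose components are linearly independent and have mean zero. These choices do not depend on the loss. With $(x,p)\in T^*\Sigma$, $p\neq0$, define

$$\boxed{\;\mathcal H=\tfrac12V(V+\Pi^2)+\frac{\Lambda|p|}{\sqrt N},\qquad N=1-2\delta\,a(x)\cdot f,\qquad f=V^3\big(1,\ \Theta,\ \sqrt V\,\Pi\big).\;}\tag{2}$$

Here $\Lambda$ sets the speed of the photon and $\delta$ is the coupling. The first term, $H_0=\frac12H_{BI}^2$, generates BI motion up to a constant rescaling of time along each trajectory.

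Let $Z=K\cap\{\phi=0\}$, a compact set. We study the energy surface

$$\mathcal M=\{\mathcal H=\tfrac12,\ \Theta\in K\setminus Z,\ p\ne0\}.$$

"Almost every" refers to Lebesgue measure on $\mathcal M$. For a component $D$ of $K\setminus Z$, let $\mathcal M_D$ be the part of $\mathcal M$ over $D$. If $Z\neq\emptyset$, every $D$ has a boundary point in $Z$, since otherwise it would be open and closed in $K$.

Except in §4, constants depend only on $n,R,L,\Sigma,a$.

### 2.2 Equations of Motion and Phase Space Volume

Use the coordinates $z=(\Theta,w)$, with $w=\phi\Pi$, and $y=(x,p/|p|)$ in the unit cotangent bundle $Y$ of $\Sigma$. On $\mathcal M$ the photon has energy

$$I=\tfrac12-H_0=\tfrac12(1-|w|^2-\phi^4)>0.$$

This determines $|p|$. Thus $\mathcal M_D=Y\times\{z:\Theta\in D,\ I>0\}$, which is connected. The Poisson matrix in the coordinates $z$ is

$$\mathcal P=\begin{pmatrix}0&\phi\,\mathrm{Id}\\-\phi\,\mathrm{Id}&w\nabla\phi^T-\nabla\phi\,w^T\end{pmatrix}.$$

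Let $W=\mathcal P\nabla_zH_0$, and let $\mathsf B$ be the matrix with columns $B_j=\mathcal P\nabla_zf_j$, $0\le j\le2n$. Hamilton's equations become

$$\dot y=\Lambda X_z(y),\qquad \dot z=W(z)+\delta\,\frac IN\,\mathsf B(z)\,a(x).\tag{3}$$

Here $X_z$ is the vector field induced on $Y$ by the homogeneous Hamiltonian $|p|N^{-1/2}$ with $z$ frozen. It differs from the geodesic vector field $X$ by $O(\delta)$ in the $C^1$ norm in $(y,z)$.

In the original variables $f=(\phi^6,\phi^6\Theta,\phi^7\Pi)$ and $|\Pi|\le1/\phi$, so

$$\dot\Theta=\phi^2\Pi+O(\phi^7),\qquad\dot\Pi=-Q\,\nabla\log\phi+O(\phi^5),\qquad Q=\phi^2\Pi^2+2\phi^4.\tag{4}$$

Since $W$ conserves $I$, equations (3) and (4) give

$$|\dot I|\le C\delta I,\qquad|\dot\phi|\le C\phi.\tag{5}$$

The sets $\mathcal M_D\cap\{I\ge\epsilon,\ \phi\ge\epsilon\}$ are compact, so the flow exists for all time.

Integrating out $|p|$ in the Liouville measure gives the invariant measure $d\mu=IN\,dy\,d\Theta\,d\Pi$. Because $a$ has mean zero, its $\Theta$-marginal is a constant multiple of

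$$d\nu=V^{-n/2}(1-V^2)^{n/2+1}\,d\Theta.\tag{6}$$

For small $V$ this is the density behind the volume formula of De Luca & Silverstein (2022). In particular $\mu\{\phi\ge\epsilon\}<\infty$ for every $\epsilon>0$.

If $Z\ne\emptyset$, every $\mathcal M_D$ has infinite measure. To see this, take $\Theta_j\in D$ with values $\phi_j=\phi(\Theta_j)<1/2$ satisfying $\phi_{j+1}<\phi_j/3$. The balls of radius $\phi_j/(2L)$ about these points are disjoint and lie in $D$. Their $\nu$-measures are bounded below.

### 2.3 Why the Coupling Is Needed

On $\mathbb R^2$ take $F=|\Theta|^2\big((|\Theta|^2-1)^2+\frac14\big)$. Its only zero is the origin, and it equals $1/4$ on both circles $|\Theta|=1$ and $|\Theta|=1/\sqrt2$.

Set $\delta=0$ and let $V$ be any function of $F$. Energy conservation gives $|\Pi|$ the same value on the two circles, and angular momentum is conserved. A trajectory that starts on the outer circle at less than $45^\circ$ to the tangent therefore never reaches the inner one. The same holds for nearby initial conditions. So without the photon, every row of Table 1 fails for this loss.

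## 3. Chaos and the Volume Formula

### 3.1 A Zero–One Law

The right side of (3) is smooth in $(y,z)$ across both $\phi=0$ and $I=0$. In the time $\tau=\Lambda t$ it is a $C^1$ perturbation of $(X,0)$ of size $O(\delta+\Lambda^{-1})$. Multiply the perturbation by a fixed cutoff that equals one on $\{|\Theta|\le R,\ |w|\le1\}$ and is supported in $\{|\Theta|<R+1,\ |w|<2\}$. This embeds $\mathcal M$ as an open invariant set of a smooth flow on $Y\times\mathbb T^{2n}$, for a large torus.

The map $\Phi$ given by $\tau=1$ is $C^1$ close to $g_1\times\mathrm{id}$, where $g_\tau$ is the geodesic flow. For small $\delta+\Lambda^{-1}$ it therefore has a continuous invariant splitting $E^s\oplus E^c\oplus E^u$, with $E^s$ and $E^u$ one-dimensional (Hirsch et al., 1977). Its derivative multiplies lengths by a factor

$$\le e^{-3/4}\ \text{ on }E^s,\qquad\text{in }[e^{-1/4},e^{1/4}]\ \text{ on }E^c,\qquad\ge e^{3/4}\ \text{ on }E^u.\tag{7}$$

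The line fields $E^s$ and $E^u$ integrate uniquely to the stable and unstable foliations. Points on one stable leaf approach each other in the future, and points on one unstable leaf do so in the past.

**Proposition 3.1.** *There is $\delta_0=\delta_0(n,R,L,\Sigma,a)>0$ such that the following holds whenever*

$$0<\delta\le\delta_0,\qquad\Lambda\ge1/\delta_0.\tag{8}$$

*Each $\mathcal M_D$ is a union of stable leaves and a union of unstable leaves. Any two of its points are joined by finitely many stable and unstable segments.*

The proof occupies Appendix A. We assume (8) in the rest of the main text.

The bounds (7) make $\Phi$ partially hyperbolic and center bunched. For any $C^2$ diffeomorphism of a closed manifold with these two properties, Burns & Wilkinson (2010, Theorem 5.1 and Corollary 5.2) prove the following.

> If a measurable set agrees up to Lebesgue-null sets with a union of stable leaves, and also with a union of unstable leaves, then it agrees up to a null set with a set that is both.

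Volume preservation is not assumed in this statement; see also Zhang (2010, Proposition 4). Combining it with Proposition 3.1 gives the next result.

**Corollary 3.2.** *A measurable subset of $\mathcal M_D$ that agrees almost everywhere with a union of stable leaves, and also with a union of unstable leaves, is null or has full measure in $\mathcal M_D$.*

### 3.2 The Distribution at Late Times

**Theorem 3.3.** *Suppose Assumption 2.1 and (8) hold, and draw the initial condition from any absolutely continuous probability law on $\mathcal M$.*

1. *If $Z\ne\emptyset$, then $V(\Theta(t))\to0$ in probability.*
2. *If $Z=\emptyset$, then $\mathbb P(\Theta(t)\in O)\to\nu(O)/\nu(K)$ for every measurable $O\subset K$.*

*Proof.* We follow the approach to mixing of Babillot (2002) and Coudène (2007). There are countably many components, so it suffices to treat one $\mathcal M_D$. Let $\mathsf T_t$ be composition with the flow, a unitary group on $L^2(\mathcal M_D,\mu)$. Let $\mathsf T$ be a weak operator limit of $\mathsf T_{t_j}$ for some $t_j\to\infty$.

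Let $\mathcal K^s$ consist of the $L^2$ functions with a Borel representative constant on stable leaves, and define $\mathcal K^u$ similarly. Passing to almost everywhere convergent subsequences shows that these subspaces are closed.

Take $h$ continuous with compact support. By the Banach–Saks theorem, suitable Cesàro means of a subsequence of $\mathsf T_{t_j}h$ converge to $\mathsf Th$ almost everywhere. Their limit superior is constant on stable leaves, by uniform continuity of $h$. Hence $\operatorname{ran}\mathsf T\subset\mathcal K^s$. Since $\mathsf T^*$ is the weak limit of $\mathsf T_{-t_j}$, we also have $\operatorname{ran}\mathsf T^*\subset\mathcal K^u$.

The operator $\mathsf T$ commutes with every $\mathsf T_t$, and hence with $\mathsf T^*$. It is therefore normal, so the two ranges have the same closure. Applying Corollary 3.2 to superlevel sets shows that every $\mathsf Th$ is constant.

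If $\mu(\mathcal M_D)=\infty$, the constant is zero. Otherwise it is the mean of $h$, because $\mathsf T^*1=1$. This identifies all weak limits, so $\mathsf T_t$ itself converges weakly. Approximating the initial density in $L^1$ by $L^2$ densities gives

$$\mathbb P\big((y(t),z(t))\in A\big)\longrightarrow\frac{\mu(A)}{\mu(\mathcal M_D)}\qquad\text{whenever }\mu(A)<\infty.$$

Take $A=\{\phi\ge\epsilon\}$ for the first claim and $A=\{\Theta\in O\}$ for the second. ∎

### 3.3 Capture Is All or Nothing

Let $A^\pm\subset\mathcal M$ be the set of initial conditions for which $\phi(\Theta(t))\to0$ as $t\to\pm\infty$.

**Lemma 3.4.** *The set $A^+\cap\mathcal M_D$ is null or has full measure in $\mathcal M_D$.*

*Proof.* The set $A^+$ is a union of stable leaves, and $A^-$ is a union of unstable leaves. By Corollary 3.2 it is enough to show that they agree almost everywhere. This is the classical argument against capture in celestial mechanics; see Hopf (1937).

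Fix $\epsilon>0$. Consider the $\Phi$-orbits that visit $\{\phi\ge\epsilon\}$ finitely often in the past and infinitely often in the future. Let $E_j$ be the set of their $j$-th visits. The first return map is a measure-preserving bijection from $E_j$ to $E_{j+1}$. The $E_j$ are disjoint subsets of a set of finite measure, so they are null. Hence so is the union of these orbits.

By (5), each point of $A^-\setminus A^+$ lies on such an orbit for some rational $\epsilon$. Reversing time handles $A^+\setminus A^-$. ∎

## 4. Convergence to a Global Minimizer

Lemma 3.4 reduces the global problem to finding one open set of converging trajectories in each component. In this section $Z\ne\emptyset$, and constants may depend on the loss. No further condition is placed on $\delta$ or $\Lambda$.

### 4.1 A Virial Inequality

Let $G$ be smooth near $Z$, zero on $Z$ and positive off it. Suppose that, near $Z$ and off it,

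$$\gamma:=\nabla\log\phi\cdot\nabla G-\|\nabla^2G\|\ge\tfrac12,\qquad\frac{|\nabla G|}{\phi}\to\infty\ \text{ as }\phi\to0.\tag{9}$$

Define $J=-\Pi\cdot\nabla G$.

**Lemma 4.1.** *Under (9), there is $\epsilon_0>0$ such that on $\mathcal N=\mathcal M\cap\{\phi<\epsilon_0\}$*

$$\dot J\ge\tfrac12\phi^4,\qquad\dot J\ge(1-C\phi)\frac{\gamma}{|\nabla G|}\,|J|\,|\dot\Theta|.\tag{10}$$

*For all large $J_0$, the open set $\mathcal T=\mathcal N\cap\{J>J_0\}$ is forward invariant and contained in $A^+$. The set $A^+$ has full measure in $\mathcal M$, and $J$ is eventually positive on every trajectory in $A^+$.*

*Proof.* By (4) and $Q\ge2\phi^4$,

$$\dot J=Q\,\nabla\log\phi\cdot\nabla G-\phi^2\,\Pi^T\nabla^2G\,\Pi+O(\phi^5)\ge(1-C\phi)\gamma Q.$$

Also $|\dot\Theta|\le(1+C\phi)\phi\sqrt Q$ and $|J|\le\sqrt Q\,|\nabla G|/\phi$. These estimates give (10).

On $\mathcal N$ we have

$$|J|\le|\nabla G|/\phi\le C/\phi.\tag{11}$$

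For large $J_0$ this forces $\phi<\epsilon_0/2$ on $\mathcal T$. Since $J$ increases there, no trajectory leaves $\mathcal T$. If $J\to\infty$, then $\phi\to0$ by (11). If $J$ stays bounded, then $\int^\infty\phi^4\,dt<\infty$ by (10), and again $\phi\to0$ by (5). Thus $\mathcal T\subset A^+$.

Every $D$ accumulates on $Z$. Taking $w=-\nabla G/(2|\nabla G|)$ and using (9) shows that $\mathcal T$ meets every $\mathcal M_D$. By Lemma 3.4, $A^+$ has full measure.

Finally, a trajectory in $A^+$ eventually stays in $\mathcal N$, where $J$ increases. Suppose that $J\le0$ at all late times. Then (10) and (5) give

$$-J(t)\ge\tfrac12\int_t^\infty\phi^4\,dt'\ge c\,\phi(\Theta(t))^4.$$

Consequently $\dot G=-\phi^2J+O(\phi^7)>0$ at late times. This is impossible, because $G>0$ and $G\to0$. ∎

### 4.2 Analytic Landscapes

**Theorem 4.2.** *Let $F:\mathbb R^n\to[0,\infty)$ be real-analytic. Let $K\subset\{|\Theta|<R\}$ be a component of $\{F<1\}$ containing a zero of $F$. Use $V=e^{2-2/F}$ in (2), and assume (8). For fixed $(\Sigma,a)$, the threshold $\delta_0$ depends only on $n$, $R$ and the $C^2$ norm of $F$ on $\{|\Theta|\le R+1\}$.*

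*Then there is an open subset of $\mathcal M$ of full measure on which*

$$\int_0^\infty|\dot\Theta|\,dt<\infty\qquad\text{and}\qquad\Theta(t)\to\Theta_*,\quad F(\Theta_*)=0.$$

*Every neighborhood of every global minimizer in $K$ contains the limits of a nonempty open set of trajectories.*

*Proof.* The function $s\mapsto e^{1-1/s}$ is smooth on $[0,\infty)$ and is bounded together with its first two derivatives. This gives Assumption 2.1 and the stated dependence of $\delta_0$.

The gradient inequality of Łojasiewicz (1963) and compactness of $Z$ give $c>0$ and $\vartheta\in(0,1)$ such that $|\nabla F|\ge cF^\vartheta$ near $Z$. Take $G=F$. As $F\to0$,

$$\gamma=\frac{|\nabla F|^2}{F^2}-\|\nabla^2F\|=(1-o(1))\frac{|\nabla F|^2}{F^2}\to\infty,$$

and $|\nabla F|/\phi\to\infty$. So Lemma 4.1 applies. Where $F$ is small and $J>0$, it gives

$$\frac d{dt}\log J\ge\frac{|\nabla F|}{2F^2}|\dot\Theta|\ge\frac12\Big|\frac d{dt}\frac1F\Big|.\tag{12}$$

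Hence $J\to\infty$ on every trajectory in $A^+$. Thus $A^+$ is exactly the set of trajectories that enter $\mathcal T$. It is open, and it has full measure by Lemma 4.1.

By (11), $1\le\log J\le2/F$ on $\mathcal T$ when $J_0$ is large. The first inequality in (12) then yields

$$\frac d{dt}\log J\ge c\,(\log J)^{2-\vartheta}|\dot\Theta|.$$

Since $2-\vartheta>1$, integration gives, uniformly on $\mathcal T$,

$$\int_t^\infty|\dot\Theta|\,dt'\le C\big(\log J(t)\big)^{\vartheta-1}.\tag{13}$$

Every trajectory in $A^+$ therefore has finite length and converges to a point of $Z$.

The set $Z$ has empty interior, because $F$ is analytic and not identically zero. So arbitrarily near any of its points there are open sets of initial conditions with arbitrarily large $J$. By (13), their trajectories have arbitrarily small length. This proves the last claim. ∎

### 4.3 Shallow Valleys and Manifolds of Minima

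In a one-dimensional well $F=\frac12m^2\theta^2$, motion at the BI speed limit $\sqrt F$ approaches the minimum like $e^{-mt/\sqrt2}$, whereas gradient flow gives $e^{-m^2t}$ (De Luca & Silverstein, 2022). Our trajectories achieve the first exponent in every dimension when they are traversed at that speed. The corresponding clock is

$$\sigma(t)=\int_0^t\frac{|\dot\Theta|}{\sqrt F}\,dt'.$$

It differs from the Hamiltonian time $t$, in which the approach is slower.

**Theorem 4.3.** *Let $F\ge0$ be smooth, take $V=F^2$, and suppose Assumption 2.1 and (8) hold. Suppose $Z$ is nonempty and Morse–Bott: it is a finite disjoint union of closed submanifolds, and $\nabla^2F$ is positive definite on their normal spaces.*

*Then the conclusions of Theorem 4.2 hold. On the same open set of full measure, $\sigma(t)\to\infty$ and*

$$\limsup_{t\to\infty}\frac{\log|\Theta(t)-\Theta_*|}{\sigma(t)}\le-\frac m{\sqrt2},$$

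*where $m^2$ is the smallest positive eigenvalue of $\nabla^2F(\Theta_*)$.*

*Proof.* Let $r=\operatorname{dist}(\Theta,Z)$ and $G=r^2/2$, which is smooth near $Z$. Taylor expansion in the normal directions gives

$$F\asymp r^2,\qquad\nabla F\cdot\nabla G=2F+O(r^3),\qquad|\nabla G|=r,\qquad\|\nabla^2G\|=1+O(r).$$

Thus $\gamma=1+O(r)$ and (9) holds. Where $r$ is small and $J>0$, (10) gives

$$\frac d{dt}\log J\ge(1-Cr)\frac{|\dot\Theta|}r\ge\frac12\Big|\frac d{dt}\log r\Big|.\tag{14}$$

As before, $J\to\infty$ on $A^+$, so this set is open and has full measure. By (11) we have $Jr\le C$, and then (14) gives $-\frac d{dt}J^{-1}\ge c|\dot\Theta|$. Hence, uniformly on $\mathcal T$,

$$\int_t^\infty|\dot\Theta|\,dt'\le C/J(t).\tag{15}$$

This replaces (13) and proves the conclusions of Theorem 4.2.

Since $\dot\sigma\ge c|\frac d{dt}\log r|$, we have $\sigma\to\infty$. As $\Theta\to\Theta_*$, we also have $\sqrt F/r\ge m/\sqrt2-o(1)$. Inserting $|\dot\Theta|=\sqrt F\,\dot\sigma$ into (14) gives $\log J\ge(m/\sqrt2-o(1))\sigma$. The rate now follows from (15). ∎

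## 5. Discussion

Two properties of Hamiltonian motion drive these results. Symplecticity keeps the coupling effective as it fades (Lemma A.1), which gives the zero–one law with constants independent of the geometry of the minima. Volume preservation then promotes convergence on a small open set to convergence almost everywhere (Lemma 3.4).

Theorem 4.2 applies to squared-error and PDE losses of networks with analytic activations and weight decay. These losses are analytic and coercive. The minimal value must be subtracted, and the energy must be high enough to reach a global minimizer.

Several questions remain open. We have no bound on the time taken to enter $\mathcal T$, and we have not analyzed a discretization or minibatches. The choice $V=F$ is not covered at a nondegenerate zero, because $\sqrt F$ is not smooth there. For general smooth losses we obtain only convergence of the loss in probability. Finally, Theorem 3.3 confirms the volume formula when $V$ is positive on $K$, but does not determine the law of $\Theta_*$ when $V$ has zeros.

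## A. Appendix: Proof of Proposition 3.1

Section A.1 controls the coupling as $\phi\to0$. Section A.2 shows that, in a suitable frame, the stable and unstable directions approach a model that does not depend on the loss. Section A.3 constructs paths in this model, and §A.4 transfers them to $\mathcal M$.

Put $\varepsilon=\delta/\Lambda$ and $\kappa=\delta+\Lambda^{-1}$. Throughout, $o(1)$ tends to zero with $\kappa$, uniformly over $\mathcal M$ and over all $\phi$ satisfying Assumption 2.1.

### A.1 The Coupling Fields

**Lemma A.1.** *The following hold on $\mathcal M$.*

1. *$|B_j|+|B_j\log\phi|\le C\phi^6$ and $\|D\mathsf B\|\le C\phi^5$.*
2. *$\mathsf B$ is onto, and its pseudoinverse satisfies $\|\mathsf B^+\|\le C\phi^{-8}$.*
3. *For $\Xi\in\{W,B_0,\dots,B_{2n}\}$, we have $[\Xi,B_j]=\sum_ic_{ij}B_i$ with continuous coefficients $|c_{ij}|\le C$.*

*Proof.* Write $f_j=\phi^6h_j$, where $h_0=1$ and $h_j=z_j$ for $j\ge1$. Then

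$$B_j=\phi^6\big(\mathcal P\nabla_zh_j-6h_j\,(0,\nabla\phi)\big),\qquad W=\big(\phi w,\ (w\cdot\nabla\phi)w-Q\nabla\phi\big).$$

The $\Theta$-component of $\mathcal P\nabla_zh_j$ is $\phi$ times a constant vector. This proves the first claim. It also shows that $\Xi h_j$ and $\Xi\log\phi$ are bounded in $C^1$ for each listed field $\Xi$.

Next we have the identity

$$\phi^6\,dz_j=df_j-z_j\,df_0.\tag{16}$$

It gives $Df^T$ a right inverse of norm at most $C\phi^{-6}$. The block form of $\mathcal P$ gives $\|\mathcal P^{-1}\|\le C\phi^{-2}$. Since $\mathsf B=\mathcal P\,Df^T$, the second claim follows.

Finally, $\Xi f_j=\phi^6q$, where $q=\Xi h_j+6h_j\,\Xi\log\phi$ is bounded in $C^1$. By (16),

$$d(\Xi f_j)=q\,df_0+\sum_{i\ge1}\partial_iq\,(df_i-z_i\,df_0).$$

The field $\Xi$ is Hamiltonian, so it preserves $\mathcal P$, and $[\Xi,B_j]=\mathcal P\,d(\Xi f_j)$. This proves the third claim. ∎

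### A.2 The Stable and Unstable Directions

Identify $Y=\Gamma\backslash SL_2(\mathbb R)$. It carries the left-invariant frame

$$X=\begin{pmatrix}1/2&0\\0&-1/2\end{pmatrix},\qquad S=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad U=\begin{pmatrix}0&0\\1&0\end{pmatrix},$$

with $Dg_\tau S=e^{-\tau}S$, $Dg_\tau U=e^\tau U$ and $[S,U]=2X$. Regard $a$ as a function on $Y$, and define the continuous $\mathbb R^k$-valued functions

$$\beta^s(y)=-\int_0^\infty e^{-\tau}(Sa)(g_\tau y)\,d\tau,\qquad\beta^u(y)=\int_{-\infty}^0e^{\tau}(Ua)(g_\tau y)\,d\tau.\tag{17}$$

**Lemma A.2.** *On $\mathcal M$, the lines $E^s$ and $E^u$ are spanned by continuous vector fields of the form*

$$\hat S=\big(S+o(1),\ \varepsilon I\,\mathsf B(\beta^s+o(1))\big),\qquad\hat U=\big(U+o(1),\ \varepsilon I\,\mathsf B(\beta^u+o(1))\big).\tag{18}$$

The error in the second component sits inside the factor $\varepsilon I\mathsf B$. This is what makes the estimate usable at arbitrarily small $\phi$ and $I$.

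*Proof.* Fix an orbit, and let primes denote $d/d\tau$. Let $\Xi=W+\delta(I/N)\sum_ja_jB_j$, with the scalar coefficients frozen at their values on the orbit. A tangent vector $(\eta,\zeta)$, with $\eta\in TY$, satisfies

$$\zeta'=\Lambda^{-1}(D\Xi)\zeta+\varepsilon\,\mathsf B\;d(Ia/N)(\eta,\zeta).$$

We seek solutions of the form $\zeta=\varepsilon I\mathsf B\beta$, with $\beta\in\mathbb R^k$. Along the orbit, $B_j'-\Lambda^{-1}(D\Xi)B_j=\Lambda^{-1}[\Xi,B_j]$. By Lemma A.1(3), the equation for $\zeta$ therefore holds provided that

$$\beta'=I^{-1}\,d(Ia/N)(\eta,\varepsilon I\mathsf B\beta)-(\log I)'\beta-\Lambda^{-1}\mathsf C\beta,$$

where $\mathsf C$ is a bounded continuous matrix.

Now $N=1+O(\delta)$, $dN=O(\delta)$, $(\log I)'=O(\varepsilon)$ and $I^{-1}dI(\varepsilon I\mathsf B\beta)=O(\varepsilon)|\beta|$. Write $\eta=\eta_0X+\eta_sS+\eta_uU$. We obtain the linear system

$$\eta_0'=e_0,\qquad\eta_s'=-\eta_s+e_s,\qquad\eta_u'=\eta_u+e_u,\qquad\beta'=da(\eta)+e_\beta,\tag{19}$$

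where $e$ depends linearly on $(\eta,\beta)$ and $|e|\le C\kappa(|\eta|+|\beta|)$.

Use the norm $\sup_{\tau\ge0}e^{\tau/2}|\cdot|$, and first regard $e$ as a given forcing of finite norm. Integrate $\eta_s$ forward from $\eta_s(0)=1$. Integrate $\eta_0$, $\eta_u$ and then $\beta$ backward from infinity. The resulting solution differs by at most $C\|e\|$ from

$$\eta=e^{-\tau}S,\qquad\beta=-\int_\tau^\infty e^{-\tau'}(Sa)(y(\tau'))\,d\tau'.$$

For small $\kappa$, the contraction principle gives a solution of (19) within $O(\kappa)$ of this one. The corresponding tangent vector decays at least as fast as $e^{-\tau/2}$, so it lies in $E^s$ by (7).

On bounded time intervals, $y(\tau)$ is within $o(1)$ of $g_\tau y(0)$. Hence $\beta(0)=\beta^s(y(0))+o(1)$, which is (18). The field $\hat S$ is continuous because it is the vector in $E^s$ normalized by $\eta_s=1$. Reversing time gives $\hat U$. ∎

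By (18) and Lemma A.1(1), the derivatives of $\log I$ and $\log\phi$ along $\hat S$ and $\hat U$ are $O(\varepsilon)$. Their integral curves therefore stay in compact subsets of $\mathcal M_D$ for bounded times, and sweep out entire leaves. This proves the first assertion of Proposition 3.1. By unique integrability, both fields generate continuous flows.

### A.3 Paths in the Limiting Model

A *word* $\mathbf t$ is a finite sequence of instructions "follow $S$ for time $t_i$" or "follow $U$ for time $t_i$", with $t_i\in\mathbb R$. Its length is $\sum|t_i|$. In a continuous family of words, the letters are fixed and the times vary continuously.

A word takes $y$ to $y[\mathbf t]$, where $[\mathbf t]\in SL_2(\mathbb R)$ is the product of the corresponding exponentials. It is a *loop* if $[\mathbf t]=1$. Let $\Delta(y,\mathbf t)\in\mathbb R^k$ be the sum of the integrals of $\beta^s$ along the $S$-segments and of $\beta^u$ along the $U$-segments. This quantity adds under concatenation and changes sign when a path is retraced. On loops it is, up to sign, the periodic cycle functional of Katok & Kononenko (1996).

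For $h$ near $1$, the equation $e^{t_1S}e^{t_2U}e^{t_3S}=he^U$ has a solution near $(0,1,0)$ depending smoothly on $h$, as one sees by multiplying the matrices. Appending $e^{-U}$ gives a continuous family of words $\mathbf s(h)$ with $[\mathbf s(h)]=h$. Since $Y$ is compact and connected, any two of its points are joined by a word of uniformly bounded length.

Identify $\mathfrak{sl}_2$ with $\mathbb R^3$. Fix $r_0>0$ so small that, for $q\in[-2,2]^3$, the word $\mathbf s(e^{r_0q})$ is defined and $q\mapsto ye^{r_0q}$ is an embedding for every $y$.

**Lemma A.3.** *There are an invertible $k\times k$ matrix $\mathsf A$ and a number $\ell$, depending only on $(\Sigma,a)$, with the following property. For each $y\in Y$ there is a continuous family of words $\mathbf t(q,v)$ of length at most $\ell$, indexed by $(q,v)\in[-1,1]^3\times[-1,1]^k$, such that*

$$[\mathbf t(q,v)]=e^{r_0q},\qquad\big|\mathsf A^{-1}\Delta(y,\mathbf t(q,v))-v\big|_\infty\le\tfrac14.$$

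*Proof. Step 1: loops move $\Delta$ in every direction.* Let $\mathcal V\subset\mathbb R^k$ be the span of the increments of $\Delta(y,\cdot)$ along continuous one-parameter families of loops. Conjugating loops by a fixed word shows that $\mathcal V$ does not depend on $y$. Suppose that $\lambda\perp\mathcal V$, and put $\psi=\lambda\cdot a$.

Near any $y$, define the continuous function $u(yh)=\lambda\cdot\Delta(y,\mathbf s(h))$. Consider the loop that follows $\mathbf s(h)$, then $S$ for time $t$, and then retraces $\mathbf s(he^{tS})$. Its value of $\lambda\cdot\Delta$ is zero at $t=0$, and hence for all small $t$. The same holds with $U$, so

$$Su=\lambda\cdot\beta^s,\qquad Uu=\lambda\cdot\beta^u.\tag{20}$$

A continuous function annihilated by $S$ and $U$ is also annihilated by $[S,U]=2X$ in the sense of distributions, so it is locally constant. The local solutions of (20) therefore continue to a function $u$ on the universal cover of $Y$. Deck transformations change it by constants, which define a homomorphism $\chi:H_1(Y)\to\mathbb R$.

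By (17) and (20), for each $\tau$ the function

$$u(g_\tau y)-u(y)-\int_0^\tau\psi(g_{\tau'}y)\,d\tau'$$

is annihilated by $S$ and $U$. It is thus independent of $y$. Being continuous and additive in $\tau$, it equals $\alpha\tau$ for a constant $\alpha$. Every closed orbit $\omega$ of the geodesic flow consequently satisfies $\int_\omega(\psi+\alpha)=\chi(\omega)$.

Now traverse the same geodesic in the opposite direction. The integral is unchanged, because $\psi$ is a function on $\Sigma$. The homology class in $Y$ changes sign, because rotating covectors by $\pi$ is isotopic to the identity. So the integral is zero.

A smooth function on a closed negatively curved surface that integrates to zero over every closed geodesic vanishes (Guillemin & Kazhdan, 1980). Hence $\psi$ is constant. The components of $a$ are independent and have mean zero, so $\lambda=0$. Thus $\mathcal V=\mathbb R^k$.

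*Step 2: repeating the loops.* Fix a base point $y_*$. Choose families of loops $\mathbf l_i(s)$, $0\le s\le1$, whose increments $b_1,\dots,b_k$ form a basis. After appending the reverse of $\mathbf l_i(0)$, we may assume that $\Delta(y_*,\mathbf l_i(s))$ runs from $0$ to $b_i$.

Let $\langle s\rangle$ be the nearest point to $s$ in $[0,1]$, and let $M$ be a positive integer. For $1\le i\le k$ and $0\le j<M$, concatenate the loops $\mathbf l_i(\langle Mv_i-j\rangle)$ and the reverses of the loops $\mathbf l_i(\langle-Mv_i-j\rangle)$. For each $i$, at most one parameter lies strictly between $0$ and $1$. The resulting loop depends continuously on $v$ and has

$$\Delta=M\sum_iv_ib_i+O(1),$$

with an error independent of $M$.

Conjugate this loop by a word of bounded length from $y$ to $y_*$, which leaves $\Delta$ unchanged. Then append $\mathbf s(e^{r_0q})$, which adds $O(1)$. The lemma follows with $\mathsf A=M(b_1,\dots,b_k)$ and $M$ large. ∎

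### A.4 Transfer to the Energy Surface

We finish with a degree argument of the kind used for stable accessibility by Burns & Wilkinson (1999).

Fix $(y_0,z_0)\in\mathcal M_D$, and let $I_0,\phi_0,\mathsf B_0$ denote values at $z_0$. Take the words $\mathbf t(q,v)$ of Lemma A.3 at $y_0$, and execute them with $\hat S,\hat U$ in place of $S,U$. The endpoint $(y_1,z_1)$ depends continuously on $(q,v)$.

The words have length at most $\ell$. By (18) and Gronwall's inequality, the path in $Y$ stays within $o(1)$ of the model path. Hence $y_1=y_0e^{r_0q'}$, where $q'=q+o(1)$ is continuous in $(q,v)$.

Along the path, $I/I_0$ and $\phi/\phi_0$ are $1+O(\varepsilon)$, and the $z$-component has length at most $C\varepsilon\phi_0^6$. Lemma A.1 gives

$$\big\|\mathsf B_0^+(\mathsf B-\mathsf B_0)\big\|\le C\phi_0^{-8}\cdot\phi_0^5\cdot\varepsilon\phi_0^6\le C\varepsilon.$$

Write $\Delta=\Delta(y_0,\mathbf t(q,v))$. Integrating (18), and using $\|\mathsf B_0^+\mathsf B_0\|\le1$, we find

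$$\mathsf B_0^+\,\frac{z_1-z_0}{\varepsilon I_0}=\mathsf B_0^+\mathsf B_0\,\Delta+o(1).$$

Define

$$b=\Delta+\mathsf B_0^+\Big(\frac{z_1-z_0}{\varepsilon I_0}-\mathsf B_0\Delta\Big).$$

Then $b$ is continuous in $(q,v)$ and $b=\Delta+o(1)$. Since $\mathsf B_0\mathsf B_0^+=\mathrm{Id}$, we have exactly $z_1=z_0+\varepsilon I_0\mathsf B_0b$.

Choose $\delta_0$ so small that under (8) the map $\Psi(q,v)=(q',\mathsf A^{-1}b)$ is within $1/2$ of the identity in the sup norm on $[-1,1]^{3+k}$. All estimates above are uniform, so $\delta_0$ depends only on $n,R,L,\Sigma,a$.

For any $\xi_*\in[-\frac12,\frac12]^{3+k}$, the map $\xi\mapsto\xi-\Psi(\xi)+\xi_*$ sends $[-1,1]^{3+k}$ to itself. By Brouwer's theorem it has a fixed point, so $\xi_*$ lies in the image of $\Psi$. Because $\varepsilon I_0>0$ and $\mathsf B_0$ is onto, the endpoints $(y_1,z_1)$ cover a neighborhood of $(y_0,z_0)$.

Being joined by stable and unstable segments is an equivalence relation on $\mathcal M_D$, and we have shown that its classes are open. Since $\mathcal M_D$ is connected, there is only one class. This proves Proposition 3.1. ∎
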